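\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\cp}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\ha}{\widehat{\alpha}_n}
\newcommand{\hb}{\widehat{\beta}_n}
\newcommand{\hU}{\widehat{U}_n}

\title{How small, how large? Limit laws of a goodness-of-fit test for the Cauchy distribution for every sequence of tuning parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
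\maketitle

\begin{abstract}
Ebner, Eid and Klar proposed weighted $L^2$-tests for the Cauchy family and obtained their limit null distribution for a fixed tuning parameter $a$. We determine the limit laws for arbitrary sequences $(a_n)$, for each of their three estimation methods. The limit changes when $a_n$ is of order $n^{-15/4}$, $n^{-2}$, $1$ and, for maximum likelihood estimators, $n$. For these estimators the Gaussian process approximation is valid if, and only if, $n^{-2}\ll a_n\ll n$, and its eigenvalues are given by the zeros of an explicit entire function. The test detects all alternatives under which the estimators converge if, and only if, $n^{-2/5}\ll a_n\ll\log n$.
\end{abstract}

\section{Introduction}
We are concerned with deciding whether real observations follow a Cauchy law. Let C$(0,1)$ be the distribution with density $f(x)=1/(\pi(1+x^2))$, let C$(\alpha,\beta)$ be its image under $x\mapsto\alpha+\beta x$, and put $\mathcal C=\{\mathrm C(\alpha,\beta):\alpha\in\R,\beta>0\}$. Given independent copies $X_1,\ldots,X_n$ of $X$, the hypothesis is
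\[
H_0:\ \PP^X\in\mathcal C .
\]
Tests built on the empirical characteristic function are studied in \cite{GH,MT}, and a spherical version of the problem in \cite{BP}. Our subject is the procedure of Ebner, Eid and Klar \cite{EEK}. With
\begin{equation}\label{eq:h}
\rho(x)=\frac{2x}{1+x^2},\qquad h_t(x)=(it-\rho(x))e^{itx},\qquad z(t)=\E h_t(X),
\end{equation}
it rests on the following characterization. This is Theorem 1.1 of \cite{EEK}, with the assumption of a smooth density removed by a routine argument.

\begin{lemma}\label{lem:char}
A real random variable $X$ has the law $\mathrm C(0,1)$ if, and only if, $z\equiv0$.
\end{lemma}
\begin{proof}
Let $\mu=\PP^X$. The function $z$ is the Fourier transform of the tempered distribution $-(\mu'+\rho\mu)$, and $((1+x^2)\mu)'=(1+x^2)(\mu'+\rho\mu)$. So $z\equiv0$ exactly when $(1+x^2)\mu$ is a multiple of Lebesgue measure.
\end{proof}

\subsection{Tests with a varying tuning parameter}
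Let $\ha$ and $\hb>0$ be equivariant estimators of location and scale, and let $Y_{n,j}=(X_j-\ha)/\hb$. The statistic of \cite{EEK} is
\[
T_{n,a}=\int_{-\infty}^\infty|Z_n(t)|^2e^{-a|t|}\dd t,\qquad Z_n(t)=\frac1{\sqrt n}\sum_{j=1}^nh_t(Y_{n,j}),
\]
where $a>0$ is a tuning parameter. Its law is the same for all members of $\mathcal C$.

The main limit theorem of \cite{EEK} (Theorem 2.1 with Corollary 2.2) treats fixed $a$. Their Theorem 2.4 gives a normal limit if first $a\to0$ and then $n\to\infty$. For $a\to\infty$ they note that $aT_{n,a}$ degenerates under maximum likelihood (ML) estimation. These results do not say how small or how large $a$ may be for a given sample size. We answer this by finding the limit law of $T_{n,a_n}$ with no restriction on $(a_n)$.

The closest other work is as follows. The statistic is a kernel Stein discrepancy with bandwidth $a$. Null limits of such statistics with estimated parameters and a fixed kernel are derived in \cite{BRB,HN}, and spectrally regularized versions for a simple hypothesis are studied in \cite{HSB}. Normal limits for vanishing bandwidths are known for related statistics: see \cite{T} for estimated location and scale, and \cite{LY} for a simple hypothesis under the analogue of our condition $n^2a_n\to\infty$. Poisson and other infinitely divisible limits caused by close pairs of observations go back to \cite{SB,JJ}. Extreme values of a tuning parameter at fixed $n$ are treated in \cite{BGH,H}. For small $a_n$ we combine these ideas. We know of no earlier counterpart to the limits for $a_n\to\infty$, which are produced by the Cauchy tails, or to the two-sided necessary and sufficient conditions below.

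Section 2 contains the limit theorem, the exact range of the approximation of \cite{EEK}, and a solution in series form of their eigenvalue problem in the ML case. Section 3 gives the exact range of consistency, and Section 4 lists open questions. The longer proofs are in the appendix.

\section{Limit distributions under the null hypothesis}
For $a>0$ let $\HH_a$ be the real Hilbert space of functions $g:\R\to\mathbb C$ with $g(-t)=\overline{g(t)}$ and finite norm, where
\[
\langle g_1,g_2\rangle_a=\int_{-\infty}^\infty g_1(t)\overline{g_2(t)}e^{-a|t|}\dd t,\qquad \|g\|_a^2=\langle g,g\rangle_a .
\]
Subscripts of norms always refer to this weight, so $T_{n,a}=\|Z_n\|_a^2$. As in \cite{EEK}, we assume that under C$(0,1)$
\begin{equation}\label{eq:lin}
\sqrt n\,\ha=\frac1{\sqrt n}\sum_{j=1}^n\psi_1(X_j)+o_\PP(1),\qquad
\sqrt n(\hb-1)=\frac1{\sqrt n}\sum_{j=1}^n\psi_2(X_j)+o_\PP(1),
\end{equation}
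with centred, square integrable $\psi_1(X)$ and $\psi_2(X)$. Put
\[
m_1(t)=\tfrac12(1+|t|+t^2)e^{-|t|},\qquad m_2(t)=\tfrac{it}2(1+|t|)e^{-|t|},\qquad
\ell_t=h_t+m_1(t)\psi_1+m_2(t)\psi_2 .
\]
Let $\Z$ be the centred Gaussian process whose real and imaginary parts have the same joint covariances as those of $\ell_t(X)$, $X\sim\mathrm C(0,1)$. The isometry $g\mapsto\operatorname{Im}g-\operatorname{Re}g$ turns $\Z$ into the real limit process of \cite{EEK}. The variance of $\Z(0)$ is
\[
\tau^2=\E\big(\tfrac12\psi_1(X)-\rho(X)\big)^2 .
\]

Two further families of laws appear. Let $N$ be standard normal, $B_1,B_2$ standard Brownian motions, $(\xi_k)$ a Poisson process of rate $1/(2\pi)$ on $(0,\infty)$, and $(\eta_k)$ a Poisson process on $\R\setminus\{0\}$ with intensity $\nu(\mathrm dy)=\mathrm dy/(\pi y^2)$, all independent. For $c\ge0$ put
\[
S_c=\sum_kq_c(\xi_k),\qquad q_c(x)=\frac{8(c^2-3x^2)}{(c^2+x^2)^3}.
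\]
With $\phi_u(y)=y\int_0^u(u-2r)e^{iry}\dd r$ put
\[
L_0=\frac23\int_0^\infty\big(B_1(u^3)^2+B_2(u^3)^2\big)e^{-u}\dd u,\qquad
L_c=c\int_{-\infty}^\infty\Big|\sum_k\phi_u(\eta_k/c)\Big|^2e^{-|u|}\dd u,\quad c>0.
\]
Both series converge absolutely with probability one, by $|q_c(x)|\le24x^{-4}$ and by \eqref{eq:phi} below.

\begin{theorem}\label{thm:main}
Let $X_1,X_2,\ldots$ be i.i.d.\ $\mathrm C(0,1)$, assume \eqref{eq:lin}, and write $a=a_n$ and $T=T_{n,a_n}$. The following statements hold as $n\to\infty$, also along subsequences.
\begin{enumerate}
\item[a)] If $n^{15/4}a\to c\in[0,\infty)$, then $a\sqrt{2n}\,(T-4a^{-3}-a^{-1})\cd N+\sqrt2\,c^2S_0$.
\item[b)] If $n^{15/4}a\to\infty$ and $n^2a\to c\in[0,\infty)$, then $(T-4a^{-3}-a^{-1})/(an^7)\cd S_c$.
\item[c)] If $n^2a\to\infty$ and $a\to0$, then $a^{5/2}(T-4a^{-3})\cd\sqrt3\,N$.
\item[d)] If $a\to c\in(0,\infty)$, then $T\cd\|\Z\|_c^2$. If $a\to\infty$, then $aT\cd2\tau^2N^2$.
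\end{enumerate}
For the ML estimators $\tau=0$, and moreover:
\begin{enumerate}
\item[e)] If $a\to\infty$ and $a/n\to c\in[0,\infty)$, then $a^4T\cd L_c$.
\item[f)] If $a/n\to\infty$, then $a^7n^{-3}T\cd160/(\pi^2N^4)$.
\end{enumerate}
\end{theorem}

The proof occupies Appendices \ref{app:pre} to \ref{app:large}.

\begin{remark}
\begin{enumerate}
\item Remark 2.3 of \cite{EEK} lists $\psi_1$ for three estimation methods. For ML, $\psi_1=2\rho$. For the median, $\tau^2=\pi^2/16-1/2>0$. For the integrated squared error estimator $\psi_1(x)=O(|x|^{-3})$, so again $\tau>0$. For all three methods, therefore, every sequence $(a_n)$ has a subsequence for which the theorem gives a non-degenerate limit.
\item A constant sequence in d) gives the limit law of $T_{n,a}$ found in \cite{EEK}. Their second, normal limit is the case $c=0$ of a). For $a_n\to0$ it survives only if $a_n=o(n^{-15/4})$.
\item The variable $-S_0=24\sum_k\xi_k^{-4}$ is positive stable with index $1/4$. The laws $S_c$ come from the closest pairs in the sample, the laws $L_c$ from the observations of size about $a$, and the law in f) from the largest observations.
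\end{enumerate}
\end{remark}

The theorem determines when the Gaussian process approximation may be used. Let
\[
d_n(a)=\sup_{x\in\R}\big|\PP(T_{n,a}\le x)-\PP(\|\Z\|_a^2\le x)\big|\qquad\text{under }H_0 .
\]

\begin{corollary}\label{cor:range}
For the ML estimators, $d_n(a_n)\to0$ if, and only if, $n^2a_n\to\infty$ and $a_n/n\to0$. If $\tau>0$, then $d_n(a_n)\to0$ if, and only if, $n^2a_n\to\infty$.
\end{corollary}
\begin{proof}
The laws of $\|\Z\|_b^2$ and $L_0$ are continuous, so d) gives $d_n(b)\to0$ for fixed $b$. Given $b_m\to0$ or $b_m\to\infty$, choose increasing $n_m\ge b_m^2+b_m^{-1}$ with $d_{n_m}(b_m)\le1/m$. Parts c), d) and e) along $(n_m)$ show that
\[
b^{5/2}(\|\Z\|_b^2-4b^{-3})\cd\sqrt3N\quad(b\to0),\qquad b\|\Z\|_b^2\cd2\tau^2N^2\quad(b\to\infty),
\]
and, for ML, $b^4\|\Z\|_b^2\cd L_0$ as $b\to\infty$. Sufficiency now follows from P\'olya's theorem by passing to subsequences on which $a_n$ converges in $[0,\infty]$.

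If $n^2a\to c<\infty$ along a subsequence, then a) and b) give $a^{5/2}(T-4a^{-3})\cd c^{7/2}S_c$. This limit is zero for $c=0$, and otherwise has the fourth cumulant $c^{14}(2\pi)^{-1}\int_0^\infty q_c^4>0$. Hence it differs in law from $\sqrt3N$.

Finally, consider ML and let $a/n\to c>0$ along a subsequence. If $c=\infty$, then $a^4T\cp0$ by f). If $c<\infty$, then $a^4T\cd L_c$. By Appendix \ref{app:large}, $L_c$ and $L_0$ are the squared norms of a centred Poisson sum and of a centred Gaussian element with the same covariance. The fourth cumulants of the Poisson sum give $\operatorname{Var}L_c=\operatorname{Var}L_0+c\int\|\phi_\cdot(y)\|_1^4\,\nu(\mathrm dy)$, so the two laws differ.
\end{proof}

\subsection{The eigenvalues for maximum likelihood estimation}
The law of $\|\Z\|_a^2$ is determined by the eigenvalues of the covariance operator, which are left open in \cite{EEK}. A numerical method for such problems is given in \cite{EJM}. For ML, Remark 2.3 of \cite{EEK} shows that the operator acts on $L^2(\R,e^{-a|t|}\mathrm dt)$ with kernel
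\begin{align*}
K(s,t)={}&\tfrac12(s^2+t^2+|s-t|+1)e^{-|s-t|}\\
&-\tfrac12\big[(s^2+|s|+1)(t^2+|t|+1)+st(|s|+1)(|t|+1)\big]e^{-|s|-|t|}.
\end{align*}
This kernel turns out to be semi-separable, so the Volterra factorization known for such kernels (see \cite{GM}) applies. Define
\[
\mathbf u(t)=\frac12\begin{pmatrix}(t^2-t+1)e^t-(t^2+t+1)e^{-t}\\ e^t-(2t^2+2t+1)e^{-t}\end{pmatrix},\qquad
\mathbf v(t)=e^{-t}\begin{pmatrix}1\\t^2+t\end{pmatrix},
\]
\[
J(s,t)=(1+s^2+t^2)\sinh(t-s)-(t-s)\cosh(t-s),\qquad \mathcal Jg(s)=\int_s^\infty J(s,t)g(t)e^{-at}\dd t,
\]
and the $2\times2$ matrices $M_k(a)=\int_0^\infty\mathbf u(t)\,(\mathcal J^k\mathbf v)(t)^\top e^{-at}\dd t$, $k\ge0$.

\begin{theorem}\label{thm:eig}
The entries of $M_k(a)$ are rational functions of $a$, and
\[
\Delta_a(w)=\det\Big(I_2+\sum_{k=0}^\infty w^{k+1}M_k(a)\Big),\qquad w\in\mathbb C,
\]
is entire. For the ML estimators, the positive eigenvalues are the numbers $-1/w$ with $\Delta_a(w)=0$. The multiplicity of each is twice the order of the zero, and
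\[
\E\exp\big(-\tfrac w2\|\Z\|_a^2\big)=1/\Delta_a(w),\qquad w\ge0 .
\]
\end{theorem}
\begin{proof}
For $\mu\ge1$ and $m=\mu+a$, integration gives
\[
\mathcal J[e^{-\mu\,\cdot}](s)=\Big(\frac{2s^2}{m^2-1}+\frac{4ms}{(m^2-1)^2}+\frac{4(m^2+1)}{(m^2-1)^3}\Big)e^{-ms}.
\]
Differentiating in $\mu$ yields the image of $t^je^{-\mu t}$. By induction, $\mathcal J^k\mathbf v(t)$ is $e^{-(1+ka)t}$ times a vector of polynomials with coefficients rational in $a$. Hence $M_k(a)$ is rational and is found in finitely many steps.

For $0\le s\le t$ we have $|J(s,t)|\le2(1+t)^2e^{t-s}$, $|\mathbf u(t)|\le3(1+t)^2e^t$ and $|\mathbf v(t)|\le(1+t)^2e^{-t}$. Write $M_k(a)$ as an integral over $0<t_0<\cdots<t_k$. The exponentials in these bounds telescope, so the integrand is at most $\prod_{j=0}^k3(1+t_j)^4e^{-at_j}$ in norm. Thus $|M_k(a)|\le C_a^{k+1}/(k+1)!$, and $\Delta_a$ is entire.

Expanding the products shows that $K(s,t)=0$ for $st\le0$. Since also $K(-s,-t)=K(s,t)$, the operator is the direct sum of two copies of its restriction $\mathcal K$ to $(0,\infty)$. For $0\le s\le t$ one checks that
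\[
K(s,t)=\mathbf u(s)^\top\mathbf v(t),\qquad J(s,t)=\mathbf v(s)^\top\mathbf u(t)-\mathbf u(s)^\top\mathbf v(t).
\]
Therefore $K(s,t)=\mathbf v(s)^\top\mathbf u(t)-J(s,t)\mathbf 1\{s<t\}$ for all $s,t\ge0$.

Let the index $R$ denote restriction to $[0,R]$. All kernels involved are continuous, because $J(s,s)=0$. Fredholm determinants are multiplicative, and that of $I-w\mathcal J_R$ equals one since $\mathcal J_R$ is a Volterra operator. Factoring it out leaves a perturbation of the identity of rank at most two, whence
\[
\det(I+w\mathcal K_R)=\det\Big(I_2+w\int_0^R\mathbf u(t)\,\big((I-w\mathcal J_R)^{-1}\mathbf v\big)(t)^\top e^{-at}\dd t\Big).
\]
Let $R\to\infty$. On the left, $\mathcal K_R\to\mathcal K$ in trace norm. On the right, insert the Neumann series and use dominated convergence with the bound above. We get $\Delta_a(w)=\prod_j(1+w\lambda_j)$, where $\lambda_j$ are the eigenvalues of $\mathcal K$. Each $\lambda_j$ occurs twice in the full operator, which proves the remaining assertions.
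\end{proof}

\section{Consistency and behaviour under fixed alternatives}
Fix a level $\gamma\in(0,1/2)$. Let $\kappa_n$ be the $(1-\gamma)$-quantile of $T_{n,a_n}$ under $H_0$, and reject if $T_{n,a_n}>\kappa_n$. Call a law outside $\mathcal C$ an \emph{admissible alternative} if under it $(\ha,\hb)$ converges in probability to a point of $\R\times(0,\infty)$. Such convergence is also assumed in Theorem 3.1 of \cite{EEK}, which treats fixed $a$. We require neither a density nor moments.

\begin{theorem}\label{thm:cons}
Assume \eqref{eq:lin} and consider the condition
\begin{equation}\label{eq:window}
n^{2/5}a_n\to\infty\qquad\text{and}\qquad a_n/\log n\to0 .
\end{equation}
\begin{enumerate}
\item[a)] Under \eqref{eq:window}, the power tends to one against every admissible alternative.
\item[b)] If ML estimators are used and \eqref{eq:window} fails, there is an admissible alternative with a smooth positive density against which the power does not tend to one.
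\item[c)] If ML estimators are used and $a_n/n^{1/3}\to\infty$, the power tends to zero against every admissible alternative with finite variance.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:cons}. For ML estimation, every sequence that gives an omnibus test thus lies in the range of Corollary \ref{cor:range}. Part c) agrees qualitatively with Table 3 of \cite{EEK}. There, for $n=20$ and $\gamma=0.05$, the power against the normal law falls from $34\%$ at $a=3$ to $3\%$ at $a=6$.

\section{Outlook}
Some questions remain. For estimators other than ML with $\tau=0$, and $a_n\to\infty$, Theorem \ref{thm:main} gives only $a_nT_{n,a_n}\cp0$. A finer statement needs information on the remainders in \eqref{eq:lin}. Our results are asymptotic and give no rate for $d_n(a_n)$. They also concern deterministic sequences. A theory for data-driven tuning parameters would need an approximation that holds simultaneously over the range \eqref{eq:window}.

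\begin{thebibliography}{99}
\bibitem{BGH} L. Baringhaus, N. G\"urtler and N. Henze. Weighted integral test statistics and components of smooth tests of fit. \emph{Aust. N. Z. J. Stat.} 42:179--192, 2000.
\bibitem{BP} D. Bol\'on and D. Paindaveine. M\"obius-invariant goodness-of-fit tests for the spherical Cauchy model. arXiv:2607.24376, 2026.
\bibitem{BRB} F. Br\"uck, V. Reimoser and F. Baier. Composite goodness-of-fit test with the kernel Stein discrepancy and a bootstrap for degenerate U-statistics with estimated parameters. arXiv:2510.22792, 2025.
\bibitem{Co} J. B. Copas. On the unimodality of the likelihood for the Cauchy distribution. \emph{Biometrika} 62:701--704, 1975.
\bibitem{dJ} P. de Jong. A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75:261--277, 1987.
\bibitem{EEK} B. Ebner, L. Eid and B. Klar. Cauchy or not Cauchy? New goodness-of-fit tests for the Cauchy distribution. \emph{Statist. Papers}, doi:10.1007/s00362-022-01382-0. Numbering refers to arXiv:2106.13073, June 2021.
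\bibitem{EJM} B. Ebner, M. D. Jim\'enez-Gamero and B. Milo\v{s}evi\'c. Eigenvalues approximation of integral covariance operators with applications to weighted $L^2$ statistics. arXiv:2408.08064, 2024.
\bibitem{GM} F. Gesztesy and K. A. Makarov. (Modified) Fredholm determinants for operators with matrix-valued semi-separable integral kernels revisited. \emph{Integral Equations Operator Theory} 47:457--497, 2003.
\bibitem{GH} N. G\"urtler and N. Henze. Goodness-of-fit tests for the Cauchy distribution based on the empirical characteristic function. \emph{Ann. Inst. Statist. Math.} 52:267--286, 2000.
\bibitem{HSB} O. Hagrass, B. Sriperumbudur and K. Balasubramanian. Minimax optimal goodness-of-fit testing with kernel Stein discrepancy. arXiv:2404.08278, 2024.
\bibitem{H} N. Henze. Extreme smoothing and testing for multivariate normality. \emph{Statist. Probab. Lett.} 35:203--213, 1997.
\bibitem{HN} Z. Huang and Z. Niu. Computationally efficient goodness-of-fit tests through kernelized Stein discrepancy. arXiv:2512.20007, 2025.
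\bibitem{JJ} S. R. Jammalamadaka and S. Janson. Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances. \emph{Ann. Probab.} 14:1347--1358, 1986.
\bibitem{LY} T. Li and M. Yuan. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302, 2019.
\bibitem{MT} M. Matsui and A. Takemura. Empirical characteristic function approach to goodness-of-fit tests for the Cauchy distribution with parameters estimated by MLE or EISE. \emph{Ann. Inst. Statist. Math.} 57:183--199, 2005.
\bibitem{R} S. I. Resnick. \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.
\bibitem{SB} B. Silverman and T. Brown. Short distances, flat triangles and Poisson limits. \emph{J. Appl. Probab.} 15:815--825, 1978.
\bibitem{T} C. Tenreiro. On the asymptotic behaviour of location-scale invariant Bickel--Rosenblatt tests. \emph{J. Statist. Plann. Inference} 137:103--116, 2007.
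\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Preliminaries}\label{app:pre}
We write $a=a_n$ and $T=T_{n,a}$. The letter $C$ denotes constants that do not depend on $n$, $a$, $b$ or the arguments of the functions involved. In this subsection the law of $X$ is arbitrary. Its characteristic function is $\varphi$, the function $z$ is given by \eqref{eq:h}, and $h(x)$ stands for $t\mapsto h_t(x)$.

Put $\widehat\theta=\ha+i\hb$, $\delta=\widehat\theta-i$ and $\widehat b=a\hb$. We always have $\delta\cp0$, and we argue on the event $|\delta|\le0.1$, on which $\widehat b\in I_a=[0.9a,1.1a]$. Let
\[
\widehat\rho(x)=\hb^{-1}\rho\big((x-\ha)/\hb\big)=2\operatorname{Re}\,(x-\widehat\theta)^{-1}.
\]
As $|x-\widehat\theta|\ge0.9|x-i|$, the first and second derivatives of $\widehat\rho(x)$ with respect to $(\ha,\hb)$ are bounded, and
\begin{equation}\label{eq:rho}
|\widehat\rho(x)-\rho(x)|+|\widehat\rho\,'(x)-\rho'(x)|\le\frac{C|\delta|}{1+x^2}.
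\end{equation}
Following \cite{GH}, we remove the estimators from the exponent by rescaling $t$. Let
\[
U_n(t)=\frac1{\sqrt n}\sum_jh_t(X_j),\qquad \hU(t)=\frac1{\sqrt n}\sum_j(it-\widehat\rho(X_j))e^{itX_j}.
\]
Then $|Z_n(\hb t)|=\hb|\hU(t)|$, so that
\begin{equation}\label{eq:scale}
T=\hb^3\|\hU\|_{\widehat b}^2,\qquad
T-4a^{-3}=\hb^3\big(\|\hU\|_{\widehat b}^2-4\widehat b^{-3}\big),\qquad
aT=\hb^3\|\hU(\cdot/a)\|_{\hb}^2 .
\end{equation}

Let $k_b(d)=\int e^{itd-b|t|}\dd t=2b/(b^2+d^2)$. With $d=x-y$,
\begin{equation}\label{eq:H}
H_b(x,y):=\langle h(x),h(y)\rangle_b=-k_b''(d)+(\rho(x)-\rho(y))k_b'(d)+\rho(x)\rho(y)k_b(d).
\end{equation}
Since $|\rho|\le1$, $|\rho'|\le2$ and $|d\,k_b'(d)|\le2k_b(d)$, we have
\begin{equation}\label{eq:H1}
H_b(x,x)=4b^{-3}+2\rho(x)^2/b,\qquad|H_b(x,y)+k_b''(d)|\le Ck_b(d).
\end{equation}
Each of $k_b(d)$, $d\,k_b'(d)$ and $b^2k_b''(d)$ has the form $b^{-1}P(d/b)$ with $|P(x)|+|xP'(x)|\le C/(1+x^2)$. Hence
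\begin{equation}\label{eq:H2}
|H_b(x,y)|+a|\partial_bH_b(x,y)|\le Ca^{-2}k_a(d)\qquad\text{for }a\le1,\ b\in[a/2,2a].
\end{equation}
Put $Q_n=n^{-1}\sum_{j,k}k_a(X_j-X_k)$. Formula \eqref{eq:H} remains true with $\widehat\rho$ in place of $\rho$, and $0<k_b\le Ck_a$ for $b\in I_a$. So \eqref{eq:rho} gives, for $b\in I_a$,
\begin{equation}\label{eq:est}
\|\hU-U_n\|_b^2\le C|\delta|^2Q_n,\qquad
\big|\|\hU\|_b^2-\|U_n\|_b^2\big|\le C|\delta|Q_n,\qquad
\E Q_n\le\frac2a+n\|\varphi\|_a^2 .
\end{equation}
The next lemma handles the random bandwidth $\widehat b$. Let
\[
V_n(b)=\frac{2(n-1)}n\sum_j\langle z,h(X_j)-z\rangle_b,\qquad
D_n(b)=\frac2n\sum_{j<k}\langle h(X_j)-z,h(X_k)-z\rangle_b,
\]
and $W_n=V_n+D_n$.

\begin{lemma}\label{lem:hoeff}
Let $a\le1$, $\Lambda=a^{-5/2}\|\varphi\|_a$ and $s_n^2=\Lambda^2+n\Lambda\|z\|_{1.1a}^2$. Then $\E W_n(a)=0$, $\E W_n(a)^2\le Cs_n^2$, and
\[
\|U_n\|_{\widehat b}^2-4\widehat b^{-3}=(n-1)\|z\|_{\widehat b}^2+W_n(a)+o_\PP(s_n)+O(1/a).
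\]
\end{lemma}
\begin{proof}
Separating the diagonal terms and centring the others gives
\[
\|U_n\|_b^2=4b^{-3}+\frac2{nb}\sum_j\rho(X_j)^2+(n-1)\|z\|_b^2+W_n(b).
\]
We have $k_a\le2/a$ and $\E k_a(X_1-X_2)=\|\varphi\|_a^2$. By \eqref{eq:H2}, the second moments of $H_b(X_1,X_2)$ and $a\partial_bH_b(X_1,X_2)$ are thus at most $C\Lambda^2$ for $b\in[a/2,2a]$. The summands of $D_n$ and $D_n'$ are the doubly centred versions of $H_b$ and $\partial_bH_b$. They are uncorrelated, and centring does not increase second moments. Hence $\E D_n(b)^2+a^2\E D_n'(b)^2\le C\Lambda^2$.

The same moment bound at $b=a/2$ shows that the covariance operator of $h(X)$ in $\HH_{a/2}$ has Hilbert--Schmidt norm, and so operator norm, at most $C\Lambda$. Write $\langle z,g\rangle_b=\langle z_b,g\rangle_{a/2}$ with $z_b(t)=z(t)e^{-(b-a/2)|t|}$. For $b\in I_a$ we have $2b-a/2\ge1.3a$, and therefore
\[
\|z_b\|_{a/2}^2+a^2\|\partial_bz_b\|_{a/2}^2\le\int(1+a^2t^2)|z(t)|^2e^{-1.3a|t|}\dd t\le C\|z\|_{1.1a}^2 .
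\]
It follows that $\E W_n(b)^2+a^2\E W_n'(b)^2\le Cs_n^2$ on $I_a$. Integrating $|W_n'|$ gives
\[
\E\sup_{|b-a|\le\varepsilon a}|W_n(b)-W_n(a)|\le C\varepsilon s_n,\qquad 0<\varepsilon\le0.1 .
\]
Since $\widehat b/a\cp1$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} a) and b)}
Both parts follow from the next lemma by Slutsky's theorem. Put $\widehat N_n=\sqrt{8/n}\sum_j(\rho(Y_{n,j})^2-\frac12)$.

\begin{lemma}\label{lem:sparse}
Let $X$ have a bounded density $p$, let $\delta\cp0$ and $n^2a\to c\in[0,\infty)$. Then
\[
T-4a^{-3}-a^{-1}=\frac{\widehat N_n}{a\sqrt{2n}}+an^7\widehat S_n,\qquad \widehat S_n\cd\int q_c\dd\Pi,
\]
where $\Pi$ is a Poisson process on $(0,\infty)$ of rate $\lambda=\int p^2$. If $p=f$ and \eqref{eq:lin} holds, then $(\widehat N_n,\widehat S_n)\cd(N,S_c)$.
\end{lemma}
\begin{proof}
Let $\Pi_n$ be the point process of the numbers $n^2|X_j-X_k|$, $j<k$. We have $-2k_a''(x/n^2)=an^8q_{n^2a}(x)$ and $k_a(d)\le2a/d^2$. Applying \eqref{eq:H1} to $T=n^{-1}\sum_{j,k}H_a(Y_{n,j},Y_{n,k})$ gives the stated decomposition with
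\begin{equation}\label{eq:Sn}
\Big|\widehat S_n-\int q_{n^2a}(x/\hb)\,\Pi_n(\mathrm dx)\Big|\le Cn^{-4}\int x^{-2}\,\Pi_n(\mathrm dx).
\end{equation}

Let $N_n=\sqrt{8/n}\sum_j(\rho(X_j)^2-\E\rho(X)^2)$, and let $N'$ be its normal limit. We claim that $(N_n,\Pi_n)\cd(N',\Pi)$ with independent components. Take a finite union $A$ of bounded intervals in $[0,\infty)$ and a Lipschitz function $\chi:\R\to[1,2]$. The density of $X_1-X_2$ is bounded and continuous and equals $\lambda$ at zero, so $\E\Pi_n(A)\to\lambda|A|$.

The $m$th factorial power $\Pi_n(A)^{(m)}$ is a sum of indicators over ordered $m$-tuples of distinct pairs. There are $O(n^v)$ tuples that form a graph with $v$ vertices and $w$ components. Using a spanning forest, each has probability $O(n^{-2(v-w)})$. Their contribution vanishes unless $v=2w$, that is, unless the pairs are disjoint. In that case, deleting the $2m$ corresponding summands changes $\chi(N_n)$ by $O(n^{-1/2})$ and makes it independent of these pairs. Therefore
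\[
\E\big[\chi(N_n)\Pi_n(A)^{(m)}\big]\to\E\chi(N')\,(\lambda|A|)^m .
\]
Under the probability measures with densities $\chi(N_n)/\E\chi(N_n)$, the count $\Pi_n(A)$ thus converges to $\Pi(A)$ in law, together with its mean. Convergence of means and void probabilities for all such $A$ implies convergence to the simple point process $\Pi$ (\cite{R}, Proposition 3.22). The limit does not depend on $\chi$, which proves the claim.

The intensity of $\Pi_n$ is at most $C\dd x$. Hence $\PP(\Pi_n[0,\varepsilon]>0)\le C\varepsilon$ and $\E\int_R^\infty x^{-2}\,\Pi_n(\mathrm dx)\le C/R$, and the same holds for $\Pi$. So the right-hand side of \eqref{eq:Sn} is $o_\PP(1)$. Moreover $|q_{n^2a}(x/\hb)|\le Cx^{-4}$, and $q_{n^2a}(x/\hb)\to q_c(x)$ uniformly on $[\varepsilon,R]$ in probability. Restricting to $[\varepsilon,R]$ and then letting $\varepsilon\to0$, $R\to\infty$ gives $(N_n,\widehat S_n)\cd(N',\int q_c\dd\Pi)$.

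Now let $p=f$, so $\lambda=1/(2\pi)$. Write $X=\tan U$ with $U$ uniform on $(-\pi/2,\pi/2)$. Then $\rho(X)^2=\sin^22U$ has mean $1/2$ and variance $1/8$, so $N'$ is standard normal. As in Theorem 2.4 of \cite{EEK}, the estimators have no effect here. Indeed, $\rho((X-\alpha)/\beta)^2$ has bounded second derivatives near $(\alpha,\beta)=(0,1)$, and its gradient there is $-\sin4U\,(2\cos^2U,\sin2U)$, which has mean zero. Since $\delta=O_\PP(n^{-1/2})$, Taylor's formula gives $\widehat N_n=N_n+o_\PP(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} c) and d)}
\emph{Part c).} Here $z=0$, $\|\varphi\|_a\le1$ and $\E\|U_n\|_{a/2}^2=O(a^{-3})$. By \eqref{eq:est},
\[
\|\hU-U_n\|_{\widehat b}^2=O_\PP\big(1+(na)^{-1}\big)=o_\PP(a^{-2}).
\]
The Cauchy--Schwarz inequality gives $\|\hU\|_{\widehat b}^2-\|U_n\|_{\widehat b}^2=o_\PP(a^{-5/2})$. With $H_{jk}=H_a(X_j,X_k)$, Lemma \ref{lem:hoeff} and \eqref{eq:scale} yield
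\[
a^{5/2}(T-4a^{-3})=\frac{2a^{5/2}}n\sum_{j<k}H_{jk}+o_\PP(1).
\]
The density of $X_1-X_2$ is bounded and continuous, with value $1/(2\pi)$ at zero. By \eqref{eq:H1}, the identity $k_a''(d)=a^{-3}k_1''(d/a)$ and Plancherel's theorem,
\[
a^5\E H_{12}^2\to\frac1{2\pi}\int k_1''(x)^2\dd x=\int t^4e^{-2|t|}\dd t=\frac32 .
\]
So the variance of the leading term tends to $3$. The kernel is degenerate, since $\E H_a(x,X)=0$. By \cite{dJ}, Proposition 3.2, the standardized sum is asymptotically standard normal if
\[
n^{-2}\E H_{12}^4+n^{-1}\E H_{12}^2H_{13}^2+\E H_{12}H_{23}H_{34}H_{41}=o\big((\E H_{12}^2)^2\big).
\]
From \eqref{eq:H2}, $k_a\le2/a$ and $\sup_x\E k_a(x-X)\le2$, the three expectations are $O(a^{-11})$, $O(a^{-10})$ and $O(a^{-9})$. The left-hand side divided by $(\E H_{12}^2)^2$ is thus $O((n^2a)^{-1}+n^{-1}+a)$, which tends to zero.

\emph{Part d).} Let $a\to c\in(0,\infty]$, and read $u/\infty$ as $0$. Uniformly in $x$,
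\[
\rho(x)-\widehat\rho(x)=\ha\,\rho'(x)+(\hb-1)\frac{4x}{(1+x^2)^2}+O(|\delta|^2).
\]
The variables $\rho'(X)e^{itX}$ and $4X(1+X^2)^{-2}e^{itX}$ are bounded and have the means $m_1(t)$ and $m_2(t)$. Their sample means have variance at most $C/n$, uniformly in $t$. With \eqref{eq:lin} we obtain
\[
\hU(\cdot/a)=\frac1{\sqrt n}\sum_j\ell_{\cdot/a}(X_j)+o_\PP(1)\qquad\text{in }\HH_{1/2}.
\]
The summands are centred, and $\E\|\ell_{\cdot/a}(X)-\ell_{\cdot/c}(X)\|_{1/2}^2\to0$ by dominated convergence. The central limit theorem in $\HH_{1/2}$ gives $\hU(\cdot/a)\cd\Z(\cdot/c)$. The map $(g,\beta)\mapsto\beta^3\|g\|_\beta^2$ is continuous on $\HH_{1/2}\times(1/2,\infty)$, so \eqref{eq:scale} yields $aT\cd\|\Z(\cdot/c)\|_1^2$. This limit equals $c\|\Z\|_c^2$ if $c<\infty$, and $2\Z(0)^2$ if $c=\infty$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main} e) and f)}\label{app:large}
For $n\ge3$ distinct observations the Cauchy likelihood has exactly one stationary point, its maximum \cite{Co}. Thus the ML estimators are the unique solution of
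\begin{equation}\label{eq:ML}
\sum_j\rho(Y_{n,j})=0,\qquad\sum_jY_{n,j}\rho(Y_{n,j})=n .
\end{equation}

\begin{lemma}\label{lem:ML}
If $X$ has a density, $\E\rho(X)=0$ and $\E X\rho(X)=1$, then the ML estimators satisfy $\delta=O_\PP(n^{-1/2})$.
\end{lemma}
\begin{proof}
Since $(y-i)/(y+i)=y\rho(y)-1-i\rho(y)$, the equations \eqref{eq:ML} say that $\Psi_n(\theta)=n^{-1}\sum_j(X_j-\theta)/(X_j-\bar\theta)$ vanishes at $\widehat\theta$. The variable $W=(X-i)/(X+i)$ has mean zero, so $\Psi_n(i)=O_\PP(n^{-1/2})$. The differential of $\Psi_n$ at $i$ converges almost surely to $v\mapsto\frac i2(v+\bar v\,\E W^2)$. This map is invertible, because $|W|=1$ and $W^2$ is not constant. The second derivatives of $\Psi_n$ are uniformly bounded near $i$. By the inverse function theorem, with probability tending to one $\Psi_n$ has a zero within $C|\Psi_n(i)|$ of $i$. By uniqueness this zero is $\widehat\theta$.
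\end{proof}

For use in Appendix \ref{app:cons} we prove more than is needed here. The null hypothesis is the case $r=0$.

\begin{lemma}\label{lem:large}
Let $X$ have the density $p=f\,(1+r)$, where $r$ is odd, $|r|\le1/2$ and $r(x)\to0$ as $|x|\to\infty$. Suppose that $z(0)=0$, $a\to\infty$ and $na^4\|z\|_{a/2}^2\to0$. Then statements e) and f) of Theorem \ref{thm:main} hold.
\end{lemma}
\begin{proof}
We have $\E\rho(X)=-z(0)=0$. Also $\E X\rho(X)=1$, since $x\rho(x)$ is even and $r$ is odd. So Lemma \ref{lem:ML} applies.

\emph{Reduction for e).} Let $e_2(y)=e^{iy}-1-iy$, so that $|e_2(y)|\le y^2/2$, and put
\[
g_t(x)=it(e^{itx}-1)-\rho(x)e_2(tx)=h_t(x)+\rho(x)-it(1-x\rho(x)).
\]
Then $\E g_t(X)=z(t)$. By \eqref{eq:ML}, $\sum_j\widehat\rho(X_j)=0$ and $\sum_jX_j\widehat\rho(X_j)=n$. Together with \eqref{eq:rho} this gives
\begin{equation}\label{eq:g}
\hU(t)=\frac1{\sqrt n}\sum_j\big[it(e^{itX_j}-1)-\widehat\rho(X_j)e_2(tX_j)\big]
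=\frac1{\sqrt n}\sum_jg_t(X_j)+O(\sqrt n|\delta|t^2).
\end{equation}
Integration by parts and $\int_0^u(u-2s)\dd s=0$ show that
\begin{equation}\label{eq:phi}
\phi_u(y)=iu(e^{iuy}-1)-\frac2ye_2(uy),\qquad|\phi_u(y)|\le\min(4|u|,|u|^3y^2).
\end{equation}
Since $2/x-\rho(x)=2/(x(1+x^2))$, we get $|ag_{u/a}(x)-\phi_u(x/a)|\le u^2/(2a)$.

Now set $t=u/a$ in \eqref{eq:g} and multiply by $a^{3/2}$. The remainder is $O_\PP(a^{-1/2})$ in $\HH_{1/2}$. The mean of the sum has squared norm $na^4\|z\|_{a/2}^2\to0$. In the centred sum, replacing $ag_{u/a}(X_j)$ by $\phi_u(X_j/a)$ causes an error of variance at most $u^4/(4a)$. Writing $\phi(y)$ for $u\mapsto\phi_u(y)$, we obtain in $\HH_{1/2}$
\[
a^{3/2}\hU(\cdot/a)=G_n+o_\PP(1),\qquad G_n=\sqrt{\frac an}\sum_j\big(\phi(X_j/a)-\E\phi(X/a)\big).
\]
By \eqref{eq:scale}, $G_n\cd G$ in $\HH_{1/2}$ implies $a^4T\cd\|G\|_1^2$.

The measure $\nu_a=a\,\PP(X/a\in\cdot)$ has the density $a^2p(ay)$, which is at most $2/(\pi y^2)$ and tends to $1/(\pi y^2)$. By \eqref{eq:phi}, $\|\phi(y)\|_{1/2}\le C\min(1,y^2)$. Further, $\int\phi\dd\nu=0$, because $\phi_u(y)/y^2$ is the derivative of the smooth function $y\mapsto e_2(uy)/y^2$, which vanishes at $\pm\infty$.

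\emph{The case $a/n\to0$.} The summands of $G_n$ have norm $O(\sqrt{a/n})$. The covariance operator of $G_n$ is $\int\phi\otimes\phi\dd\nu_a-a^{-1}(\int\phi\dd\nu_a)^{\otimes2}$. By dominated convergence it tends to $\int\phi\otimes\phi\dd\nu$ in trace norm. This gives tightness, and Lindeberg's theorem shows that the limit $G$ is Gaussian. By the definition of $\phi$ and Plancherel's theorem, for $0<s\le t$,
\[
\int\phi_s\overline{\phi_t}\dd\nu=2\int_0^s(s-2x)(t-2x)\dd x=\frac23s^3,\qquad
\int\phi_s\phi_t\dd\nu=\int\phi_s\overline{\phi_{-t}}\dd\nu=0 .
\]
So $(G(u))_{u>0}$ has the law of $(B_1(u^3)+iB_2(u^3))/\sqrt3$, and $\|G\|_1^2$ has the law of $L_0$.

\emph{The case $a/n\to c\in(0,\infty)$.} The points $X_j/a$ outside $[-\varepsilon,\varepsilon]$ form a binomial process whose intensity $(n/a)\nu_a$ converges there to $\nu/c$ in total variation. They therefore converge in total variation to the points $\eta_k/c$ outside $[-\varepsilon,\varepsilon]$. The remaining points contribute an expected norm of at most $C\varepsilon$ to $\sum_j\phi(X_j/a)$ and to $\sum_k\phi(\eta_k/c)$. Finally, $n\E\phi(X/a)\to c^{-1}\int\phi\dd\nu=0$. Hence $G_n\cd\sqrt c\sum_k\phi(\eta_k/c)$, which proves e). This limit is centred and again has covariance operator $\int\phi\otimes\phi\dd\nu$.

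\emph{Part f).} Taylor's formula and $|y\rho(y)|\le2$ give
\begin{equation}\label{eq:taylor}
h_t(y)=-\rho(y)+it(1-y\rho(y))+\frac{(it)^2}2\rho(y)+\frac{(it)^3}6\big(y^2+y\rho(y)\big)+R,\qquad|R|\le t^4|y|^3 .
\end{equation}
Let $A_n=\sum_j(1+Y_{n,j}^2)$. By \eqref{eq:ML}, $|\sqrt nZ_n(t)-(it)^3A_n/6|\le t^4A_n^{3/2}$. Since $\int t^6e^{-a|t|}\dd t=1440a^{-7}$,
\[
\sqrt{na^7T}=\sqrt{40}\,A_n\big(1+O(\sqrt{A_n}/a)\big).
\]
The truncation argument above, applied to the points $X_j/n$ and the function $y^2$, shows that $n^{-2}\sum_jX_j^2\cd\sum_k\eta_k^2$. As $\delta\cp0$, the sequence $n^{-2}A_n$ has the same limit, and so $\sqrt{A_n}/a\cp0$. The limit has the Laplace transform $\exp(-\int(1-e^{-sy^2})\,\nu(\mathrm dy))=\exp(-2\sqrt{s/\pi})$, which is that of $2/(\pi N^2)$. This proves f).
\end{proof}

\subsection{Proof of Theorem \ref{thm:cons}}\label{app:cons}
\emph{Part a).} By equivariance we may assume $\delta\cp0$. By Lemma \ref{lem:char}, the continuous function $z$ does not vanish identically. It suffices to treat subsequences along which $a$ converges in $[0,\infty]$.

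Suppose that the limit is not zero. Then $\kappa_n=O(1)$ by Theorem \ref{thm:main} d). Choose $M$ with $\int_{-M}^M|z|^2>0$. By \eqref{eq:rho} and the law of large numbers, $n^{-1/2}\hU\cp z$ in $L^2[-M,M]$. As $a=o(\log n)$, \eqref{eq:scale} gives
\[
T\ge0.9^3\,ne^{-1.1Ma}\Big(\int_{-M}^M|z(t)|^2\dd t+o_\PP(1)\Big)\cp\infty .
\]

Suppose that $a\to0$. Then $\kappa_n-4a^{-3}=O(a^{-5/2})=o(n)$ by Theorem \ref{thm:main} c). Put $b=1.1a$ and $\zeta=\|z\|_b$, which is bounded away from zero. Because $k_b>0$ and $|\rho|\le1$, the function $t\mapsto\E\rho(X)e^{itX}$ has norm at most $\|\varphi\|_b$ in $\HH_b$. Hence $\|it\varphi\|_b\le\zeta+\|\varphi\|_b$. Splitting the integral at $|t|=2$ gives $\|\varphi\|_b\le2+\frac12\|it\varphi\|_b$, and so $\|\varphi\|_b\le4+\zeta$. Since $k_a\le1.1k_b$, it follows that $\|\varphi\|_a\le C\zeta$.

In Lemma \ref{lem:hoeff} we thus have $\Lambda\le Ca^{-5/2}\zeta=o(n\zeta^2)$ and $s_n=o(n\zeta^2)$. In \eqref{eq:est} we have $|\delta|Q_n=o_\PP(n\zeta^2)$. As $\|z\|_{\widehat b}\ge\zeta$, we conclude that $T-4a^{-3}\ge n\zeta^2(1-o_\PP(1))$. The power therefore tends to one.

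\emph{Part b).} We first construct alternatives. For $M>0$ let $w\ne0$ be a smooth, real, even function supported in $\{M\le|t|\le M+1\}$. Then $v(x)=\int w(t)e^{-itx}\dd t$ is a real, even Schwartz function all of whose moments vanish. Hence
\[
r(x)=\varepsilon\pi\int_0^x(1+y^2)v(y)\dd y
\]
is odd and tends to zero at $\pm\infty$. For small $\varepsilon>0$ we have $|r|\le1/2$, and $p_1=f\,(1+r)$ is a smooth positive density. Since $fh_t=(fe^{itx})'$ and $fr'=\varepsilon v$, integration by parts gives $z=-2\pi\varepsilon w$ under $p_1$.

Let also $p_2=f\,(\frac32-\rho^2)$. The substitution $x=\tan u$ shows that $p_2$ is a density under which $\E\rho(X)=0$, $\E X\rho(X)=1$ and $\E\rho(X)^2=3/8$.

By Lemma \ref{lem:ML}, the ML estimators tend to $(0,1)$ under $p_1$ and $p_2$. The only Cauchy density with this property is $f$, so both alternatives are admissible. If \eqref{eq:window} fails, one of the following cases occurs along a subsequence.

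\emph{Case 1: $n^2a\to c<\infty$, and $n^{15/4}a$ converges in $[0,\infty]$.} Normalize $T$ and $\kappa_n$ as in Theorem \ref{thm:main} a) or b). The normalized critical values are bounded. Under $p_2$ we have $\widehat N_n\cp-\infty$ in Lemma \ref{lem:sparse}. In regime a), the normalized statistic therefore tends to $-\infty$. In regime b), it is at most $\widehat S_n$ with probability tending to one. The limit $\int q_c\dd\Pi$ is unbounded below, because $q_c<0$ on $[c+1,c+2]$ and the number of points there is unbounded and independent of the other points. So the power does not tend to one.

\emph{Case 2: $n^2a\to\infty$ and $na^{5/2}\le C_0$.} Here $a^{5/2}(\kappa_n-4a^{-3})\to\kappa$, the $(1-\gamma)$-quantile of $\sqrt3N$, and $\kappa>0$. Take $p_1$ with $M=1$ and $\varepsilon$ so small that $C_0\int|z|^2<\kappa$. As $p_1$ is square integrable, $\|\varphi\|_a\le C$. Hence $s_n$ and $\E Q_n$ are $O(a^{-5/2})$. By \eqref{eq:scale}, \eqref{eq:est} and Lemma \ref{lem:hoeff},
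\[
a^{5/2}(T-4a^{-3})\le C_0\int|z(t)|^2\dd t+a^{5/2}W_n(a)+o_\PP(1).
\]
The variable $a^{5/2}W_n(a)$ is centred and has bounded variance. By Cantelli's inequality the power stays away from one.

\emph{Case 3: $a\ge\varepsilon_0\log n$ for some $\varepsilon_0>0$, and $a/n\to c\in[0,\infty]$.} Take $p_1$ with $M=2+2/\varepsilon_0$. Then
\[
na^4\|z\|_{a/2}^2\le Cna^4e^{-Ma/2}\le Ca^4e^{-a}\to0 .
\]
By Lemma \ref{lem:large}, the normalized statistic has the same limit $L$ under $p_1$ as under $H_0$. We claim that
\begin{equation}\label{eq:L}
\PP(L=0)=0\qquad\text{and}\qquad\PP(L<x)>0\quad\text{for all }x>0 .
\end{equation}
For $c=0$, $L$ is the squared norm of a non-zero centred Gaussian element, and for $c=\infty$ it is a multiple of $N^{-4}$. So \eqref{eq:L} holds in these cases. Let $0<c<\infty$. By \eqref{eq:phi} and dominated convergence, $u^{-3}\sum_k\phi_u(\eta_k/c)\to-i\sum_k\eta_k^2/(6c^2)\ne0$ as $u\to0$, so $L>0$ almost surely. For any $y>0$, with positive probability no $\eta_k$ lies outside $[-y,y]$. The points inside are independent of this event and contribute an expected norm $O(y)$. This proves \eqref{eq:L}.

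By the first property in \eqref{eq:L}, the normalized critical values stay away from zero. By the second, the probability of accepting $H_0$ under $p_1$ stays away from zero.

\emph{Part c).} Stopping the expansion \eqref{eq:taylor} one term earlier leaves a remainder of at most $|t|^3y^2$. By \eqref{eq:ML}, $|\sqrt nZ_n(t)|\le|t|^3A_n$. Finite variance and convergence of the estimators give $A_n=O_\PP(n)$, so $T=O_\PP(na^{-7})$. On the other hand, Theorem \ref{thm:main} e), f) and \eqref{eq:L}, applied along subsequences, show that $\kappa_n/\min(a^{-4},n^3a^{-7})$ stays away from zero. As $n/a^3\to0$, we obtain $T/\kappa_n\cp0$.\hfill$\square$

\end{document}
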